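# Testing the rank of a partially observed matrix at exact level: A complex-geometric perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing the rank of a real matrix from noisy observations on a deterministic pattern of entries. The least squares statistic is known to have a $\chi^2$ limit at well-posed, identifiable matrices when the noise tends to zero. We ask whether a test with the same degrees of freedom and the same limiting power can be valid in finite samples, for every pattern and every matrix. We show that it can. The test attaches independent imaginary noise to the data and fits complex matrices of low rank. Under Gaussian noise its size has an explicit formula, which involves only the degrees of freedom and a tuning weight. No condition on identifiability, signal strength, curvature or singularities is needed, and the same bound holds for every algebraic hypothesis on a Gaussian mean. We also characterize the patterns and variances for which the uncorrected statistic is bounded by its noncentral $\chi^2$ law. Finally, we give an example in which the size of the uncorrected test tends to one, while the new test keeps its level and attains the classical power.

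## I. Introduction

Most matrix completion algorithms take the rank as an input, so the rank has to be inferred from the observed entries. For a deterministic pattern of $m$ entries of an $n_1\times n_2$ matrix, Shapiro, Xie and Zhang [1] proposed to compare the least squares fit of rank $r$ with a $\chi^2$ distribution having $m-r(n_1+n_2-r)$ degrees of freedom. They extended the method to other models in [2]. The justification is asymptotic: the true matrix is fixed, well-posed and identifiable, and the noise tends to zero. This leaves out weak factors, nearly ill-posed matrices, and matrices whose size is large relative to the precision of the entries. Near singular points, likelihood ratio statistics need not have $\chi^2$ limits [3].

Several remedies are known. For a fully observed matrix whose noise covariance is a Kronecker product, the $\chi^2$ law is an upper bound [4], [5]. Asymptotic size under other covariances is studied in [6], [7]. In any model one can bound the fit by the total noise, which costs all $m$ degrees of freedom (cf. [8]). Split likelihood ratio tests [9] are valid in finite samples, but they are conservative even at regular points. The tests of [10] are asymptotically valid near singularities, but need explicit equations for the model. Two-step procedures [11] combine asymptotic validity with efficiency under strong identification.

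The closest result is that of I. Andrews and Mikusheva [12]. Their critical values are valid in the Gaussian model and approach the $\chi^2$ value when the model is nearly flat. They require a bound on the curvature of the model, and they increase to the $\chi^2_m$ value as that bound grows. We know of no earlier test for general algebraic models that is valid in finite samples, is locally efficient, and has a critical value determined by the codimension.

In this paper we construct such a test by changing the statistic. We add independent noise to the data as an imaginary part, fit *complex* matrices of rank $r$, and give the imaginary residuals a weight $\eta\in(0,1]$. With $k$ degrees of freedom, we prove the following.

1. The largest upper tail of the statistic over the null hypothesis is exactly that of $\chi^2_k+\eta\tilde\chi^2_k$. This holds for every pattern, all variances and every sample size (Theorem III.1).
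2. If $\eta$ tends to zero slowly, the test has at least the limiting power of the test of [1]. The underlying bound involves only the variation of first derivatives, so it also applies in growing dimension (Theorem III.2).
3. The statistic of [1] is always bounded by its noncentral $\chi^2$ law if and only if the pattern is a distance-hereditary graph and the variances have product form (Theorem III.3). On a cycle its size can tend to one (Theorem V.1).

Three ideas come from elsewhere. Imaginary noise is a known device for removing bias in estimation [13]. The reduction to Gaussian measures of low rank is due to Klartag [14], who proved it for regular fibers of holomorphic maps and used it to bound the measure of tubes. Our comparison of quadratic forms follows the method of [15], [16].

Section II sets up the problem, and Section III states the main results. Section IV applies them to rank selection and to confidence sets for missing entries. Section V gives examples and Section VI concludes. The proofs are in the Appendix.

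We write $\mathrm i=\sqrt{-1}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For complex vectors and matrices, $A^*$ is the conjugate transpose. The symbol $\le_{\rm st}$ denotes stochastic order. By $\chi^2_k(\delta)$ we denote a $\chi^2$ variable with noncentrality $\delta$, with $\chi^2_0(\delta):=0$, and by $\tilde\chi^2_k$ an independent central one.

## II. Rank testing and problem set-up

### A. Definitions

Let $\Omega\subset\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ have $m$ elements. Following [1], we observe
$$M_{ij}=Y^*_{ij}+N^{-1/2}\Delta_{ij}+\varepsilon_{ij},\qquad (i,j)\in\Omega. \tag{1}$$
The errors are independent, with $\varepsilon_{ij}\sim\mathcal N(0,\sigma_{ij}^2/N)$ and known $\sigma_{ij}>0$. The value $N=1$ is allowed. The null hypothesis is that $\operatorname{rank}Y^*\le r$ and $\Delta=0$. The standardized data are
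$$X:=(\sqrt N M_{ij}/\sigma_{ij})_{(i,j)\in\Omega}=\theta+Z,\qquad Z\sim\mathcal N(0,I_m).$$

Let $\mathcal V_r\subset\mathbb C^m$ be the closure of
$$\{(Y_{ij}/\sigma_{ij})_{(i,j)\in\Omega}:\ Y\in\mathbb C^{n_1\times n_2},\ \operatorname{rank}Y\le r\}.$$
Define $\mathcal R_r\subset\mathbb R^m$ in the same way with real $Y$. Both sets are cones, and under the null hypothesis $\theta\in\mathcal R_r\subset\mathcal V_r$.

The set $\mathcal V_r$ is the closure of the image of a polynomial map in the factors of $Y=UW^\top$. Hence it is an irreducible algebraic variety, and its dimension is the maximal rank of the Jacobian of that map. This rank is attained at almost every (a.e.) real point. We define
$$\mathrm{df}_r:=m-\dim\mathcal V_r .$$
This equals $n_1n_2-\varrho$, where $\varrho$ is the characteristic rank of [1]. If some matrix of rank $r$ is well-posed, then $\mathrm{df}_r=m-r(n_1+n_2-r)$.

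### B. The least squares test

The statistic of [1] is $T_N(r):=\operatorname{dist}^2(X,\mathcal R_r)$. Its limit law, given in [1, Proposition IV.2], is $\chi^2_{\mathrm{df}_r}(\delta_r)$ with
$$\delta_r:=\min_{H\in\mathcal T}\sum_{(i,j)\in\Omega}\sigma_{ij}^{-2}(\Delta_{ij}-H_{ij})^2. \tag{2}$$
Here $\mathcal T$ is the tangent space at $Y^*$ to the manifold of real matrices of rank $r$.

### C. The complexified least squares test

Let $\varepsilon'$ be an independent copy of $\varepsilon$. It can be simulated. If $M$ is an average of an even number $N$ of Gaussian replicates, one can instead take half the difference of the two half-sample averages. For $\eta\in(0,1]$, define
$$S_\eta(r):=\inf_{\substack{Y\in\mathbb C^{n_1\times n_2}\\ \operatorname{rank}Y\le r}}\ \sum_{(i,j)\in\Omega}\frac N{\sigma_{ij}^2}\Big[(M_{ij}-\operatorname{Re}Y_{ij})^2+\eta\,(\varepsilon'_{ij}-\operatorname{Im}Y_{ij})^2\Big]. \tag{3}$$

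The construction applies to any variety $\mathcal V\subset\mathbb C^m$. Put
$$\|z\|_\eta^2:=|\operatorname{Re}z|^2+\eta|\operatorname{Im}z|^2 .$$
This real norm satisfies $\sqrt\eta|z|\le\|z\|_\eta\le|z|$, and $\|Az\|_\eta\le\|A\|\,\|z\|_\eta$ for real matrices $A$. Let $Z'$ be an independent copy of $Z$, let $\zeta:=Z+\mathrm iZ'$, and set
$$S_\eta:=\min_{a\in\mathcal V}\|X+\mathrm iZ'-a\|_\eta^2=\min_{a\in\mathcal V}\|\theta+\zeta-a\|_\eta^2. \tag{4}$$
For $\mathcal V=\mathcal V_r$ this is (3).

**Definition II.1 (Complexified test).** Let $\mathcal V$ have codimension $k\ge1$. Let $c_{k,\eta}$ be the larger of $(1+\eta)(k+2)$ and the $1-\alpha$ quantile of $\chi^2_k+\eta\tilde\chi^2_k$. The test rejects when $S_\eta>c_{k,\eta}$. If $k=0$, it never rejects.

We check in the Appendix that
$$\mathbb P(\chi_k^2>k+2)>0.08\quad\text{for all }k\ge1. \tag{5}$$
Thus for $\alpha\le0.08$, the value $c_{k,\eta}$ tends to the usual $\chi^2_k$ critical value as $\eta\to0$.

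## III. Main theoretical results

### A. Exact level

**Theorem III.1 (Finite-sample size).** *Let $\mathcal V\subset\mathbb C^m$ be an irreducible algebraic variety of codimension $k\ge1$. Let $\eta\in(0,1]$ and $x\ge(1+\eta)(k+2)$.*

*(i) For every $\theta\in\mathcal V\cap\mathbb R^m$,*
$$\mathbb P(S_\eta>x)\le\mathbb P(\chi^2_k+\eta\tilde\chi^2_k>x).$$

*(ii) In model (1) with $\Delta=0$ and $k=\mathrm{df}_r$, for every pattern, all variances and every $N$,*
$$\sup_{\operatorname{rank}Y^*\le r}\mathbb P\big(S_\eta(r)>x\big)=\mathbb P(\chi^2_k+\eta\tilde\chi^2_k>x).$$

*In particular, the complexified test has level $\alpha$.*

The idea is as follows. Noise along a curved real model carries the data away from the model. This drift is the mean curvature, and it accumulates over all $m-k$ tangent directions. On a complex variety, each imaginary direction bends opposite to the corresponding real one, so the drift cancels.

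The next proposition is a global form of this cancellation. Let $\mathcal E$ be the set of pairs $(a,\Sigma)$ with $a\in\mathcal V$ and $\Sigma$ Hermitian, $0\preceq\Sigma\preceq I$, $\operatorname{rank}\Sigma\le k$.

**Proposition III.1 (Reduction to $k$ dimensions).** *For $\mathcal V$ as above, $\theta\in\mathcal V$ and every open set $O\subset\mathbb C^m$,*
$$\mathbb P(\theta+\zeta\in O)\le\sup_{(a,\Sigma)\in\mathcal E}\mathbb P(a+\Sigma^{1/2}\zeta\in O).$$

**Remark III.1.** For a regular fiber of a holomorphic map to $\mathbb C^k$, this follows from [14, Theorem 3.3], which is proved by stochastic localization. Our varieties are singular and need not be cut out by $k$ equations, so we give a direct proof by a maximum principle. For $\eta=1$, Theorem III.1(i) is a tube inequality of the kind proved in [14], with $2k$ degrees of freedom. The weight $\eta<1$ is what recovers the $k$ degrees of freedom of the real problem.

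### B. Power

**Theorem III.2 (Finite-sample power).** *Let $\theta\in\mathbb R^m$, $x>0$ and $K:=\sqrt{x/\eta}$. Let $D\subset\mathbb C^m$ be a nonempty bounded open convex set with $e^{\mathrm it}D=D$ for all real $t$, and put*
$$\mathcal U:=\theta+D+\{h:|h|\le K\}.$$
*Suppose that $g:\mathcal U\to\mathbb C^k$ is holomorphic, $g(\theta)$ is real, and $\operatorname{Re}g=0$ on $\mathcal V\cap\mathcal U$. Suppose also that*
$$\|g'(z)-B\|_F\le\kappa\quad\text{on }\mathcal U$$
*for a real $k\times m$ matrix $B$ with orthonormal rows. Then, with $\delta:=|g(\theta)|^2$, for every $s>0$,*
$$\mathbb P(S_\eta>x)\ge\mathbb P\Big(\chi^2_k(\delta)>\big(\sqrt x+\kappa(K+s)\big)^2\Big)-\mathbb P(\zeta\notin D)-\frac2{s^2}.$$
*If $g=0$ on $\mathcal V\cap\mathcal U$, then $\chi^2_k(\delta)$ can be replaced by $\chi^2_k(\delta)+\eta\tilde\chi^2_k$.*

The hypothesis says that the gradients of the constraints vary little over the range of the noise. No bias term appears, and $m$ enters only through $\kappa$ and $D$.

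**Corollary III.1 (No loss of local power).** *Fix $\Omega$, $r$, the variances and $\Delta$, with $k=\mathrm{df}_r\ge1$. Let $\eta_N\to\eta_0\in[0,1]$ and $\sqrt N\eta_N\to\infty$. For a.e. $Y^*$ of rank $r$ and every $x>0$,*
$$\liminf_{N\to\infty}\mathbb P\big(S_{\eta_N}(r)>x\big)\ge\mathbb P\big(\chi^2_k(\delta_r)+\eta_0\tilde\chi^2_k>x\big).$$

Consider in particular
$$\alpha\le0.08,\qquad\eta_N\to0,\qquad\sqrt N\eta_N\to\infty, \tag{6}$$
for example $\eta_N=N^{-1/4}$. The complexified test then has level $\alpha$ for every $N$, and its limiting power is at least that obtained in [1].

The test also has power near singular points. Let $g$ be a real polynomial. Then $\hat g(y):=\mathbb E\,g(y+\mathrm iZ')$ defines an unbiased estimator $\hat g(X)$ of $g(\theta)$ (cf. [13]).

**Proposition III.2 (Power without smoothness).** *If $g$ has degree $d$, vanishes on $\mathcal V$, and $g(\theta)\ne0$, then*
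$$\mathbb P(S_\eta\le x)\le2^d\,e^{\sqrt{2dx/\eta}}\ \frac{\operatorname{Var}\hat g(X)}{g(\theta)^2}.$$

Thus the test detects any constraint that is violated by sufficiently many standard errors. The required number depends on $d$, $x$ and $\eta$, and not otherwise on $m$. The constraint need not be known to the user. The bound deteriorates as $\eta\to0$, which suggests keeping $\eta$ fixed when the signal is weak.

### C. Other models and non-Gaussian errors

Theorem III.1 is uniform over varieties, so it passes to any asymptotically normal estimator.

**Proposition III.3 (Uniform asymptotic level).** *Let $\mathcal V$ be as in Theorem III.1. Let $\mu_N\in\mathcal V\cap\mathbb R^m$ and $\eta_N\in(0,1]$ be arbitrary sequences. Suppose that $\Gamma_N^{-1/2}(\hat\mu_N-\mu_N)$ converges in distribution to $\mathcal N(0,I_m)$, and that $\hat\Gamma_N^{-1/2}\Gamma_N^{1/2}\to I_m$ in probability. Here $\Gamma_N$ is deterministic, and $\Gamma_N,\hat\Gamma_N$ are real positive definite matrices. With $Z'$ independent of the data, put*
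$$\hat S_N:=\min_{a\in\mathcal V}\big\|\hat\Gamma_N^{-1/2}(\hat\mu_N-a)+\mathrm iZ'\big\|^2_{\eta_N}.$$
*Then $\limsup_N\mathbb P(\hat S_N>c_{k,\eta_N})\le\alpha$.*

This covers the noise model of [1], with estimated variances. It also covers the number of factors in Factor Analysis, tensor rank, and rank tests with an arbitrary covariance matrix. The last case includes the subvector hypothesis in instrumental variables regression considered in [6].

### D. Patterns that need no correction

We now ask when the limit law of [1] is itself a finite-sample bound, that is, when
$$T_N(r)\le_{\rm st}\chi^2_{\mathrm{df}_r}\big(\operatorname{dist}^2(\theta,\mathcal R_r)\big)\quad\text{for all }\theta\in\mathbb R^m. \tag{7}$$
The noncentrality in (7) is the population misfit, which is used in [1] to approximate (2). Property (7) gives both a valid test and valid lower confidence bounds for that misfit.

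View $\Omega$ as the edge set of a bipartite graph on the rows and columns. A *domino* consists of two 4-cycles sharing one edge.

**Definition III.1.** The pattern is *distance-hereditary* if its graph has no induced cycle of length at least six and no induced domino.

For bipartite graphs this agrees with the usual notion [17].

**Theorem III.3 (Characterization of patterns).** *The following are equivalent.*

*(i) Property (7) holds for every $r\ge1$.*

*(ii) Property (7) holds for $r=1$.*

*(iii) The pattern is distance-hereditary, and $\sigma_{ij}=s_it_j$ on $\Omega$ for some positive numbers $s_i,t_j$.*

**Remark III.2.** The proof shows that (7) forces the model to have zero mean curvature. For complete patterns, this minimality is proved in [18]. Distance-hereditary graphs also arise in a related question on vertex-weighted spanning trees [19].

## IV. Rank selection and confidence sets

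In this section $\Delta=0$. As in [1], we test $r=0,1,2,\dots$ in turn. Let $\hat r$ be the first rank that the complexified test accepts.

**Corollary IV.1 (Rank selection).** *For every $Y^*$, $\Omega$, $N$ and $\eta$,*
$$\mathbb P(\hat r>\operatorname{rank}Y^*)\le\alpha .$$
*If $\mathrm{df}_{r^*-1}\ge1$ and $N\eta_N\to\infty$, then $\mathbb P(\hat r<r^*)\to0$ for a.e. $Y^*$ of rank $r^*$.*

Next, suppose that a missing entry is given by a rational formula. That is, there are real polynomials $P,Q$ in the observed entries $Y_\Omega$ such that
$$Q(Y_\Omega)\,Y_{i_0j_0}=P(Y_\Omega)\quad\text{whenever }\operatorname{rank}Y\le r .$$
An example is the Schur complement formula under [1, Assumption III.1]. Let $\mathcal C$ be the set of real $c$ for which the statistic (4) of the set $\{P-cQ=0\}$, taken in standardized coordinates, is at most $c_{1,\eta}$.

**Corollary IV.2 (A finite-sample delta method).** *For every $Y^*$ of rank at most $r$ and every $N$,*
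$$\mathbb P(Y^*_{i_0j_0}\in\mathcal C)\ge1-\alpha .$$
*Suppose also that $Q(Y^*_\Omega)\ne0$ and that (6) holds. Put $\psi:=P/Q$ and $v^2:=\sum_\Omega\sigma_{ij}^2(\partial_{ij}\psi(Y^*_\Omega))^2$. Then*
$$\sup_{c\in\mathcal C}|c-\psi(M)|\le z_{\alpha/2}\,vN^{-1/2}+o_p(N^{-1/2}),$$
*where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.*

So $\mathcal C$ has guaranteed coverage and, to first order, lies within the Wald interval based on $\psi$.

## V. Examples

### A. A cycle

Let $n_1=n_2=n\ge4$ be even, and let $\Omega$ consist of the positions $(i,i)$ and $(i,i+1)$, with indices modulo $n$. Take $\sigma_{ij}=1$ and
$$Y^*=uu^\top,\qquad u=(1,2,1,2,\dots,1,2)^\top .$$
The pattern is connected and all entries lie in $\{1,2,4\}$. The matrix is well-posed and globally identifiable, and $\mathrm{df}_1=1$.

**Theorem V.1 (Failure and repair).** *Let $n,N\to\infty$ with $\log n=o(N)$.*

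*(i) If $N=o(n)$ and $\Delta=0$, then $T_N(1)\to\infty$ in probability.*

*(ii) Suppose that $|\Delta|$ is bounded, $\delta_1\to\delta$, and (6) holds. Then for every $x>0$,*
$$\liminf\mathbb P\big(S_{\eta_N}(1)>x\big)\ge\mathbb P\big(\chi^2_1(\delta)>x\big).$$

In the range $\log n\ll N\ll n$, every entry is observed accurately, yet the test of [1] rejects the true rank with probability tending to one. Any valid critical value for $T_N(1)$, including one based on curvature, must therefore diverge. The complexified test has level $\alpha$ throughout. Its critical value tends to that of $\chi^2_1$, and it attains the classical power.

### B. Monotone and off-diagonal patterns

In a monotone pattern, the sets of observed columns of the rows are nested. Such patterns arise from dropout and from staggered adoption in panel data. Their graphs have no induced subgraph consisting of two disjoint edges, so they are distance-hereditary. With equal variances, the test of [1] is therefore valid for them in finite samples, at every rank.

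By contrast, the off-diagonal pattern of the Wilson–Worcester example in [1] contains an induced 6-cycle. For that pattern, (7) fails at $r=1$.

## VI. Conclusion

The $\chi^2$ test for rank can be made valid in finite samples, for every pattern and every matrix, without loss of limiting local power. The same construction applies to any algebraic hypothesis on a Gaussian mean.

Some limitations remain. The finite-sample statements assume Gaussian noise with known covariance. The test uses randomization or a sample split. It has no power against a mean that has a complex completion of rank $r$ but no real one. Finally, like $T_N(r)$, the statistic is the value of a nonconvex problem. Replacing it by a lower bound preserves the level, but replacing it by a local minimum need not.

## Appendix

**Proof of Proposition III.1.** Fix a smooth, compactly supported function $f$ with $0\le f\le1_O$. Write $f(z)=\int e^{\mathrm i\operatorname{Re}w^*z}\hat f(w)\,dw$, where $\hat f$ decreases rapidly. Then
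$$\Phi(a,\Sigma):=\mathbb Ef(a+\Sigma^{1/2}\zeta)=\int\exp\big(\mathrm i\operatorname{Re}w^*a-\tfrac12w^*\Sigma w\big)\hat f(w)\,dw .$$
For $\epsilon>0$, put
$$\Psi(a,\Sigma):=\Phi(a,\Sigma)-\epsilon\big(|a|^2+4\operatorname{tr}\Sigma\big).$$
Since $\Phi$ is bounded and continuous, $\Psi$ attains its maximum over $\mathcal V\times\{0\preceq\Sigma\preceq I\}$ at some $(a,\Sigma)$. We claim that $\operatorname{rank}\Sigma\le k$.

Suppose not, and let $L$ be the range of $\Sigma$. By the affine dimension theorem, every component of $\mathcal V\cap(a+L)$ has dimension at least $\dim L-k\ge1$. So this set contains an algebraic curve through $a$. Parametrizing a branch of the curve gives a nonconstant holomorphic map $h$ from a disc into $L$, with $h(0)=0$ and $a+h(t)\in\mathcal V$. For small $|t|$, the pair $(a+h,\Sigma-\frac12hh^*)$, with $h=h(t)$, is feasible.

Put $u=w^*h$. Along the path $(a+sh,\Sigma-\frac12s^2hh^*)$, $0\le s\le1$, the exponential in the integral is multiplied by $\exp(\mathrm is\operatorname{Re}u+s^2|u|^2/4)$. The resulting function of $s$ has modulus at most one, because the covariance stays positive semidefinite. Its third derivative is therefore $O(|u|^3+|u|^6)$. The second-order Taylor polynomial of the multiplier, evaluated at $s=1$, is
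$$1+\mathrm i\operatorname{Re}u+\tfrac14|u|^2-\tfrac12(\operatorname{Re}u)^2=1+\mathrm i\operatorname{Re}u-\tfrac14\operatorname{Re}(u^2).$$

Let $\langle\cdot\rangle$ denote the average over the circle $|t|=\rho$. The functions $u$ and $u^2$ are holomorphic in $t$ and vanish at zero, so their averages vanish. Hence
$$\big\langle\Phi(a+h,\Sigma-\tfrac12hh^*)\big\rangle=\Phi(a,\Sigma)+O(\langle|h|^3\rangle).$$
The quantity $|a|^2+4\operatorname{tr}\Sigma$ changes by $2\operatorname{Re}a^*h-|h|^2$. The average change of $\Psi$ is thus $\epsilon\langle|h|^2\rangle+O(\langle|h|^3\rangle)$. This is positive for small $\rho$, which contradicts maximality and proves the claim.

It follows that
$$\Phi(\theta,I)-\epsilon(|\theta|^2+4m)\le\Psi(a,\Sigma)\le\sup_{(b,\Lambda)\in\mathcal E}\mathbb P(b+\Lambda^{1/2}\zeta\in O).$$
Let $\epsilon\to0$, and then let $f$ increase to $1_O$. ∎

**Proof of Theorem III.1.** Apply Proposition III.1 to the open set $O=\{z:\min_{a\in\mathcal V}\|z-a\|^2_\eta>x\}$. Since every center $a$ lies in $\mathcal V$,
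$$\mathbb P(S_\eta>x)\le\sup_{(a,\Sigma)\in\mathcal E}\mathbb P\big(\|\Sigma^{1/2}\zeta\|_\eta^2>x\big).$$

*Step 1: reduction to quadratic forms.* Given $\Sigma$, choose $U\in\mathbb C^{m\times k}$ with orthonormal columns whose span contains the range of $\Sigma$. Then $\Sigma\preceq UU^*$. Let $w=\xi+\mathrm i\xi'$ with independent $\xi,\xi'\sim\mathcal N(0,I_k)$. The vector $Uw$ has the law of $\Sigma^{1/2}\zeta$ plus an independent centered Gaussian vector. By Anderson's inequality [20], adding such a vector cannot increase the probability of a symmetric convex set. So we may replace $\Sigma^{1/2}\zeta$ by $Uw$.

We have
$$\|z\|^2_\eta=\tfrac{1+\eta}2|z|^2+\tfrac{1-\eta}2\operatorname{Re}(z^\top z).$$
The matrix $U^\top U$ is complex symmetric, with norm at most one. By the Takagi factorization, a unitary change of $w$ makes it diagonal with entries in $[0,1]$. Hence $\|Uw\|^2_\eta$ has the law of
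$$Q_t=\sum_{j=1}^k\big[(c+t_j)\xi_j^2+(c-t_j)\xi_j'^2\big],\qquad c=\tfrac{1+\eta}2,\quad0\le t_j\le\tfrac{1-\eta}2 .$$
Thus, for every $x>0$,
$$\mathbb P(S_\eta>x)\le H(x,\eta):=\max_t\mathbb P(Q_t>x). \tag{8}$$

*Step 2: the extreme form.* We show that $\mathbb P(Q_t>x)$ is nondecreasing in each $t_j$ when $x\ge(1+\eta)(k+2)$. Put $\lambda_\pm=c\pm t_j$ and $\mathcal L(s)=\mathbb Ee^{-sQ_t}$. Then
$$\partial_{t_j}\mathcal L(s)=4t_js^2\,\frac{\mathcal L(s)}{(1+2\lambda_+s)(1+2\lambda_-s)} .$$
The fraction is the Laplace transform of $\tilde Q=Q_t+\lambda_+\chi_2^2+\lambda_-\tilde\chi_2^2$, with independent summands. The density $p$ of $\tilde Q$ is continuously differentiable, with bounded derivative and $p(0)=0$. The distribution function of $Q_t$ has transform $\mathcal L(s)/s$. Inverting gives
$$\partial_{t_j}\mathbb P(Q_t\le x)=4t_j\,p'(x).$$

It remains to show that $p'\le0$ to the right of $\mathbb E\tilde Q=(1+\eta)(k+2)$. A sum of independent gamma variables is self-decomposable, and hence unimodal [21]. Write $\tilde Q$ as a sum of independent $\chi^2_1$ variables with weights $\lambda_l>0$. Comparing Laplace transforms gives
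$$x\,p(x)=\int_0^xp(x-y)\sum_l\tfrac12e^{-y/(2\lambda_l)}\,dy\le(\max p)\,\mathbb E\tilde Q .$$
At a mode this yields $x\le\mathbb E\tilde Q$, as required.

The maximum in (8) is therefore attained when all $t_j=(1-\eta)/2$, in which case $Q_t=\chi_k^2+\eta\tilde\chi_k^2$. This proves (i).

For (ii), note that multiplying $Y^*$ by $\lambda>0$ has the same effect on the law of $S_\eta(r)$ as multiplying $N$ by $\lambda^2$. The reverse inequality thus follows from Corollary III.1 with $\Delta=0$ and constant $\eta$. The proof of that corollary does not use the present theorem. ∎

**Proof of (5).** For $k=1,2$ the probabilities are $0.083\ldots$ and $e^{-2}$. Let $p$ be the $\chi^2_{k+2}$ density, which decreases on $[k,\infty)$. Then
$$\mathbb P(\chi^2_{k+2}>k+4)-\mathbb P(\chi^2_k>k+2)=2p(k+2)-\int_{k+2}^{k+4}p(y)\,dy\ge0 .$$
The claim follows by induction. ∎

**Proof of Theorem III.2.** Put $R(z)=g(\theta+z)-g(\theta)-Bz$. Then $R(0)=0$ and $\|R'\|_F\le\kappa$. Let $\nu$ be the law of $\zeta$ conditioned on $D$. Rotation invariance and the mean value property give $\int R\,d\nu=0$.

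A standard Gaussian measure restricted to a convex set satisfies $\operatorname{Var}_\nu f\le\int|\nabla f|^2d\nu$ [22]. Applying this to the real and imaginary parts of the components of $R$ gives $\int|R|^2d\nu\le2\kappa^2$. So, outside an event of probability at most $\mathbb P(\zeta\notin D)+2/s^2$, we have $\zeta\in D$ and $|R(\zeta)|\le\kappa s$.

Suppose that this holds and that $S_\eta\le x$. Then $a=\theta+\zeta-h\in\mathcal V$ for some $h$ with $\|h\|_\eta\le\sqrt x$. In particular $|h|\le K$ and $a\in\mathcal U$. We have
$$g(a)=g(\theta)+B\zeta-Bh+R(\zeta-h),\qquad|R(\zeta-h)|\le\kappa(s+K).$$
Taking real parts gives $|g(\theta)+BZ|\le\sqrt x+\kappa(K+s)$. The square of the left side has law $\chi^2_k(\delta)$.

If $g(a)=0$, the same bound holds for $\|g(\theta)+B\zeta\|_\eta$, whose square has law $\chi^2_k(\delta)+\eta\tilde\chi^2_k$. ∎

**Proof of Corollary III.1.** Put $\mu=(Y^*_{ij}/\sigma_{ij})$ and $\bar\Delta=(\Delta_{ij}/\sigma_{ij})$, so that $\theta=\sqrt N\mu+\bar\Delta$. Outside a proper algebraic subset of the factors of $Y^*$, the Jacobian has maximal rank and $\mu$ is a smooth point of $\mathcal V_r$. The tangent space at $\mu$ is then the complexification of $\{(H_{ij}/\sigma_{ij}):H\in\mathcal T\}$. Let the rows of $B$ be an orthonormal basis of the real normal space. Then $|B\bar\Delta|^2=\delta_r$.

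Near $\mu$, the variety is a graph over its tangent space, and it is invariant under conjugation. So it is locally the zero set of a holomorphic map $g_0$ that is real at real points and has $g_0'(\mu)=B$.

Since $\mathcal V_r$ is a cone, the last assertion of Theorem III.2 applies to $g(z)=\sqrt Ng_0(z/\sqrt N)$ for large $N$. Take $s=N^{1/8}$ and let $D$ be the ball of radius $s$. Then $g(\theta)\to B\bar\Delta$ and $\kappa=O((K+s)/\sqrt N)$. As $K^2=x/\eta_N=o(\sqrt N)$, we obtain $\kappa(K+s)\to0$. The other two error terms also tend to zero. ∎

**Proof of Proposition III.2.** Write $G(z)=g(\theta+z)-g(\theta)=\sum_\beta c_\beta z^\beta$. The monomials $\zeta^\beta$ are orthogonal, with $\mathbb E|\zeta^\beta|^2=2^{|\beta|}\beta!$. Their averages over $Z'$ are the Hermite polynomials in $Z$, which are orthogonal with squared norms $\beta!$. Hence
$$v^2:=\mathbb E|G(\zeta)|^2\le2^d\operatorname{Var}\hat g(X).$$

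The same orthogonality gives $\sum_l\mathbb E|\partial_lG(\zeta)|^2\le(d/2)v^2$. By iteration, the tensor of $j$th derivatives satisfies $\mathbb E\|G^{(j)}(\zeta)\|_F^2\le(d/2)^jv^2$. With $K=\sqrt{x/\eta}$, Taylor's formula gives
$$\sup_{|h|\le K}|G(\zeta-h)|\le\sum_{j\ge0}\frac{K^j}{j!}\|G^{(j)}(\zeta)\|_F .$$
The right side has $L^2$ norm at most $ve^{K\sqrt{d/2}}$. If $S_\eta\le x$, the left side is at least $|g(\theta)|$. Markov's inequality completes the proof. ∎

**Proof of Proposition III.3.** Put $A_N=\hat\Gamma_N^{-1/2}\Gamma_N^{1/2}$ and $E_N=\Gamma_N^{-1/2}(\hat\mu_N-\mu_N)$. By Skorokhod's representation, we may assume that $(A_N,E_N)\to(I,Z)$ almost surely, with $Z'$ independent of these variables.

Let $S_N^\circ$ be the statistic (4) for $\theta=0$ and the variety $\Gamma_N^{-1/2}(\mathcal V-\mu_N)$, which contains zero. Since $A_N$ is real,
$$\hat S_N^{1/2}\le\|A_N\|\Big((S_N^\circ)^{1/2}+|E_N-Z|+|A_N^{-1}Z'-Z'|\Big).$$
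Also $S_N^\circ\le|\zeta|^2$. Therefore $\hat S_N\le S_N^\circ+o_p(1)$.

By (8), $\mathbb P(S_N^\circ>x)\le H(x,\eta_N)$ for all $x>0$. The law of $Q_t$ is continuous and depends continuously on its weights, including at $\eta=0$. So $H$ is uniformly continuous on compact subsets of $(0,\infty)\times[0,1]$. The values $c_{k,\eta}$ lie in a compact subset of $(0,\infty)$, and $H(c_{k,\eta},\eta)\le\alpha$ by Step 2 above. The result follows. ∎

**Proof of Theorem III.3.** Clearly (i) implies (ii).

*(iii) implies (i).* After scaling rows and columns, we may assume that all $\sigma_{ij}=1$ and $N=1$.

We first show that the graph has a vertex of degree at most $r$, or $r+1$ vertices with the same neighborhood. By [17], a connected bipartite distance-hereditary graph with an edge has a vertex of degree one or two vertices with the same neighborhood. Suppose that all our degrees exceed $r$. Keep one vertex from each class of vertices with equal neighborhoods. The resulting induced subgraph has no isolated vertices and no equal neighborhoods, so it has a vertex of degree one. In the original graph, the neighbors of that vertex form a single class, which has more than $r$ members.

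We now prove, by induction on the number of vertices, that
$$T\le_{\rm st}\chi^2_{\mathrm{df}_r}(|\Delta|^2)\quad\text{whenever }\theta=Y_\Omega+\Delta,\ \operatorname{rank}Y\le r .$$
Here $T=T_N(r)$. Taking the infimum over $Y$ then gives (7). The claim is trivial if $\Omega$ is empty.

By symmetry, assume that the vertex or vertices found above are rows. Let $i$ be one of them, and let $J$ be its set of observed columns. If $|J|>r$, there are $r+1$ rows, including row $i$, with the same set $J$. These rows of $Y$ are linearly dependent, so an orthogonal transformation of them makes row $i$ of $Y$ zero. The transformation preserves the pattern, the law of the noise, $T$ and $|\Delta|$.

Use primes for the problem with row $i$ deleted, and fix $\epsilon>0$. Choose factors $U',W$ with $r$ columns whose fit to $X'$ is less than $T'+\epsilon$, and such that the submatrix $W_J$ of rows indexed by $J$ has full rank. This can be done measurably in $X'$, by taking the first suitable pair in an enumeration of rational matrices. Regressing the data $X_i$ of row $i$ on $W_J$ gives
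$$T\le T'+\epsilon+\operatorname{dist}^2(X_i,\operatorname{range}W_J).$$
The last term is zero if $|J|\le r$. Otherwise, given $X'$, it is $\chi^2$ with $|J|-r$ degrees of freedom and noncentrality at most $|\Delta_i|^2$.

Adding row $i$ increases $\dim\mathcal V_r$ by at most $\min(|J|,r)$. Indeed, when $|J|>r$, row $i$ of a generic matrix of rank $r$ is a linear combination of the $r$ other rows observed on $J$. Hence
$$\mathrm{df}_r\ge\mathrm{df}_r'+\max(|J|-r,0).$$
Apply the induction hypothesis to $T'$ and let $\epsilon\to0$.

*(ii) implies (iii).* Let $L=\{(\alpha_i+\beta_j)_{(i,j)\in\Omega}\}\subset\mathbb R^m$. A vector lies in $L$ if and only if its alternating sum around every cycle vanishes. The points of $\mathcal R_1$ satisfy the corresponding binomial equations. So the points of $\mathcal R_1$ with positive coordinates form the manifold
$$\mathcal P=\{y>0:\ \log y+\log\sigma\in L\},$$
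where operations are entrywise. Its codimension is $k=\mathrm{df}_1$. If $k=0$, the graph is a forest and (iii) holds. Assume that $k\ge1$.

Put $F=\operatorname{dist}^2(\cdot,\mathcal R_1)$. Taking expectations in (7), and using that $\mathcal R_1$ is a cone, gives
$$\mathbb EF(z+\tau Z)\le F(z)+k\tau^2\quad\text{for all }z\text{ and }\tau>0 .$$
The function $F$ has quadratic growth and is smooth near $\mathcal P$. Letting $\tau\to0$ gives $\operatorname{tr}\nabla^2F\le2k$ there. Let $\nu$ be a unit normal at $y\in\mathcal P$, with principal curvatures $\kappa_j$. For small $|t|$, the Hessian formula for squared distance [23] gives
$$\operatorname{tr}\nabla^2F(y+t\nu)=2k-2\sum_j\frac{t\kappa_j}{1-t\kappa_j}.$$
Both signs of $t$ are allowed, so $\sum_j\kappa_j=0$. Thus $\mathcal P$ has zero mean curvature.

For $\ell\in L$, the curve $ye^{t\ell}$ has initial velocity $y\ell$ and acceleration $y\ell^2$. Choose a basis $(\ell^j)$ of $L$ such that the vectors $y\ell^j$ are orthonormal, and put $R_e=\sum_j(\ell^j_e)^2$ for $e\in\Omega$. The mean curvature is the normal component of $yR$, so $R\in L$. Moreover,
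$$1/R_e=\min\Big\{\sum_fy_f^2\ell_f^2:\ \ell\in L,\ \ell_e=1\Big\}.$$
So $R_e$ is the effective resistance between the ends of $e$ when the edges have conductances $y_f^2$.

We have shown that $R\in L$ for all conductances $a_ib_j/\sigma_{ij}^2$ with $a_i,b_j>0$. This property passes to induced subgraphs: let the weights $a_i,b_j$ of the deleted vertices decrease to zero in the last display.

Consider an induced cycle of length $2l$, with edge resistances $\rho_1,\dots,\rho_{2l}$. These range over all positive vectors for which the ratio of the odd product to the even product equals the corresponding ratio for $\sigma^2$. We have $R_e=\rho_e-\rho_e^2/\sum_f\rho_f$. The alternating sum of the $R_e$ vanishes exactly when
$$\sum_{e<f\text{ odd}}\rho_e\rho_f=\sum_{e<f\text{ even}}\rho_e\rho_f. \tag{9}$$

If $l\ge3$, replace $(\rho_1,\rho_3)$ by $(t\rho_1,\rho_3/t)$ and let $t\to\infty$. The left side of (9) diverges while the right side is fixed. So all induced cycles have length four.

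For $l=2$, equation (9) says that the alternating sum of $\log\sigma$ vanishes. Every longer cycle splits along a chord into shorter ones, so $\log\sigma\in L$. This is the product form of the variances.

We may now take all conductances equal to one. In an induced domino, the shared edge would have $R_e=3/5$, and each other edge would have $R_e=11/15$. The alternating sum around either 4-cycle would then be nonzero. So there is no induced domino. ∎

**Proof of Corollary IV.1.** The event $\hat r>\operatorname{rank}Y^*$ requires rejection of the true rank. Theorem III.1 gives the first claim.

A matrix with one nonzero entry has rank one. So if $\mathcal V_{r^*}=\mathcal V_{r^*-1}$, this variety is invariant under translation along every coordinate axis, and it equals $\mathbb C^m$. That is excluded by $\mathrm{df}_{r^*-1}\ge1$. Hence, for a.e. $Y^*$, the point $(Y^*_{ij}/\sigma_{ij})$ is at distance $\gamma>0$ from $\mathcal V_{r^*-1}$. For $r<r^*$,
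$$S_{\eta_N}(r)\ge\eta_N\max(\gamma\sqrt N-|\zeta|,0)^2\to\infty$$
in probability. ∎

**Proof of Corollary IV.2.** For $c=Y^*_{i_0j_0}$, the set $\{P-cQ=0\}$ contains the mean. Either it is the whole space, or it has an irreducible component of codimension one through the mean. Coverage follows from Theorem III.1.

If $c\in\mathcal C$, there is a complex point $z$, in the original coordinates, with $P(z)=cQ(z)$ and
$$N\sum_\Omega\sigma_{ij}^{-2}(M_{ij}-\operatorname{Re}z_{ij})^2\le c_{1,\eta_N},\qquad|z-Y^*_\Omega|=O_p\big((N\eta_N)^{-1/2}\big),$$
uniformly in $c$. With probability tending to one, $Q(z)\ne0$ for all these points. Then
$$c=\operatorname{Re}\psi(z)=\psi(M)+\nabla\psi(Y^*_\Omega)^\top(\operatorname{Re}z-M)+O_p\big(1/(N\eta_N)\big).$$
By (6), the remainder is $o_p(N^{-1/2})$ and $c_{1,\eta_N}\to z_{\alpha/2}^2$. The Cauchy–Schwarz inequality gives the result. ∎

**Proof of Theorem V.1.** Put $\tau=N^{-1/2}$ and $y=Y^*_\Omega$. Let $\omega_e=1$ at diagonal positions and $\omega_e=-1$ at the others. For $\operatorname{Re}z_e>0$, define
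$$G(z)=\sum_e\omega_e\log z_e .$$
On $\mathcal V_1$, the product of the diagonal coordinates equals the product of the others. So $\operatorname{Re}G=0$ there. With $b=\nabla G(y)=(\omega_e/y_e)$, we have
$$G(y)=0,\qquad|b|^2=\frac{25n}{32},\qquad\sum_e\frac{\omega_e}{y_e^2}=\frac{9n}{32}.$$

(i) With probability tending to one, $\tau\max_e|Z_e|\le1/4$. Since $\tau\to0$ and $\tau\sqrt n\to\infty$, Taylor's formula gives
$$G(M)=\tau b^\top Z-\frac{\tau^2}2\sum_e\frac{\omega_eZ_e^2}{y_e^2}+O_p(n\tau^3)=-\Big(\frac9{64}+o_p(1)\Big)n\tau^2 .$$

Fix $x$. If $T_N(1)\le x$, some $z\in\mathcal R_1$ lies within $\tau\sqrt x$ of $M$. For large $N$, all coordinates on the segment from $M$ to $z$ are then at least $1/2$. Hence $G(z)=0$ and
$$|G(M)|\le2\tau\sqrt{2nx}=o(n\tau^2).$$
Therefore $\mathbb P(T_N(1)\le x)\to0$.

(ii) Apply Theorem III.2 with $\theta=y/\tau+\Delta$, $B=b^\top/|b|$, $s=N^{1/8}$, and
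$$g(z)=\frac{G(\tau z)}{\tau|b|},\qquad D=\Big\{z:\ \max_e|z_e|<\frac1{4\tau},\ |z|<3\sqrt n\Big\}.$$
We have
$$\mathbb P(\zeta\notin D)\le2ne^{-N/32}+\mathbb P(\chi^2_{4n}\ge9n)\to0 .$$

By (6), $K=o(N^{1/4})$. So for large $N$, every $z\in\mathcal U$ satisfies $|\tau z_e-y_e|\le1/2$. It follows that $|1/(\tau z_e)-1/y_e|\le2|\tau z_e-y_e|$, and we may take
$$\kappa=\frac{2\tau(3\sqrt n+K+|\Delta|)}{|b|}=O\big(\tau(1+K)\big).$$
Thus $\kappa(K+s)\to0$.

Finally, $g(\theta)=B\Delta+o(1)$. Since $b$ spans the normal space at $y$, we have $(B\Delta)^2=\delta_1\to\delta$. The conclusion follows from Theorem III.2. ∎
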